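\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pw}[1]{^{\langle #1\rangle}}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\square$\par\medskip}

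\title{Sharp Stability Exponents of Bayesian Nash Equilibrium\\
in Smooth Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Su and Xu recently bounded the error that a perturbed prior causes in a Bayesian Nash equilibrium, assuming that the optimal responses form a contraction. We determine the worst-case order of this error without that assumption. We consider smooth strongly monotone games with polytopes as action spaces, nontrivial interaction, and additive private shocks of sufficiently large range. The Jacobian of the marginal utilities determines two critical exponents $1\le p_-<2<p_+\le\infty$. In the worst case over priors, an $\epsilon$-contamination moves the equilibrium by $\epsilon^{1/\max\{q,p_-\}+o(1)}$ in $\LL^q$, $1\le q<\infty$, and by $\epsilon^{\min\{1,p_+/q\}+o(1)}$ if it preserves the marginals. For irreducible strongly monotone quadratic games with scalar actions, we show that $p_->1$ and $p_+<\infty$ precisely when the spectral radius of Su and Xu exceeds one, and we remove the $o(1)$ terms for $q\neq p_\pm$. When types and actions in these quadratic games are unbounded and $1<q<\infty$, every prior with shocks in $\LL^q$ has exactly one equilibrium in $\LL^q$ if and only if $p_-<q<p_+$.
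\end{abstract}

\section{Introduction}

A Bayesian Nash equilibrium (BNE) in the sense of Harsanyi~\cite{Har} is computed from a joint distribution of the players' types. In applications this distribution is estimated, and some fraction $\epsilon$ of the data may come from a different source. The players whose beliefs are affected change their actions, their rivals respond, and the error spreads to types whose own beliefs are correct. A user of the model needs to know how large the total error can be.

Two conditions are commonly used to obtain a unique BNE for every prior. The first is strong monotonicity of the marginal utilities, which originates in the work of Radner~\cite{Rad} and Rosen~\cite{Ros} and was developed for Bayesian games by Ui~\cite{Ui}. Guo, Xu and Zhang~\cite{GXZ} apply monotonicity to the continuous equilibria of Meirowitz~\cite{Mei}, and Miyashita and Ui~\cite{MiU} prove uniqueness among square integrable strategies in large quadratic games. The second condition is contraction. Su and Xu~\cite{SX} form a matrix $M$ whose entries compare cross effects with own curvature, and show that the optimal response mapping is a contraction in every $\LL^p$-norm when $\rho(M)<1$. For Lipschitz beliefs they derive a pointwise stability bound, and they show that the BNE moves by $O(\epsilon)$ in $\LL^2$ under a contamination that preserves the marginals. Tao and Xu~\cite{TX} use a contraction condition to obtain learning rates for parametric priors. Contraction is restrictive: it fails in the linear Cournot model with three or more firms. Monotonicity holds there, but it gives an estimate in a Hilbert norm only (see Parise and Ozdaglar~\cite{PO} for network games), and the resulting bound on the mean error under general contamination is $O(\sqrt\epsilon)$.

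A second line of work starts from Rubinstein's electronic mail game~\cite{Rub} and asks which equilibria survive small changes of information. Kajii and Morris~\cite{KM} bound the probability of the set of types that a rare event can infect, and show that a unique correlated equilibrium of a finite game is robust. Oyama and Takahashi~\cite{OT} and Morris and Ui~\cite{MoU} relate robustness to potential functions. Bergemann, Morris and Veiel~\cite{BMV} and Hogeboom-Burr and Y\"uksel~\cite{HY} study continuity in the information structure, and Weinstein and Yildiz~\cite{WY} connect contraction with the decaying influence of higher-order beliefs. To our knowledge, this literature does not determine the size of the error in monotone games with continuous actions, where a rare event can move many types by a small amount.

We find that the error obeys a power law whose exponent depends on the game. The contributions are the following.

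\begin{itemize}
\item \textbf{Exact stability exponents.}
To a smooth strongly monotone game on a product of polytopes we attach two numbers $1\le p_-<2<p_+\le\infty$, defined from the Jacobian of the marginal utilities with no reference to a prior. Suppose that the players interact and have additive private shocks of sufficiently large range. Then the worst-case $\LL^q$-error, $1\le q<\infty$, is
\[
\epsilon^{1/\max\{q,p_-\}+o(1)}\ \text{ in general},\qquad
\epsilon^{\min\{1,p_+/q\}+o(1)}\ \text{ if the marginals are preserved}
\]
(Theorem~\ref{thm:main}). The lower bounds hold in each such game, with its utilities fixed. In particular, the mean error has exponent $1/p_-$, so the bound $O(\sqrt\epsilon)$ is never sharp.

\item \textbf{The role of the spectral radius.}
In irreducible strongly monotone quadratic games with scalar actions, $\rho(M)\le1$ gives $p_-=1$ and $p_+=\infty$, while $\rho(M)>1$ gives $1<p_-<p_+<\infty$. In the second case we obtain the rates for $q<p_-$ and $q>p_+$ up to constant factors, provided that some interior shock profile has an interior equilibrium (Theorem~\ref{thm:quad}). Every exponent in $(1/2,1)$ occurs for the mean error of a two-player game. In the linear Cournot model the exponent is $1$ for two or three firms, is below $11/12$ for four firms, and tends to $1/2$ as the number of firms grows.

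\item \textbf{Unbounded types and actions.}
Su and Xu ask what happens when types are unbounded. We answer this for the same quadratic games with unrestricted actions. For $1<q<\infty$, existence and uniqueness in $\LL^q$ hold for all priors with shocks in $\LL^q$ exactly when $p_-<q<p_+$. If $\rho(M)>1$, bounded shocks can produce actions with a Pareto tail of index $p_+$, and integrable equilibria need not be unique (Theorem~\ref{thm:unb}).
\end{itemize}

Several of our tools come from other areas. The condition that defines $p_\pm$ is a blockwise form of accretivity in $\LL^p$, see Lumer and Phillips~\cite{LP} and Cialdea and Maz'ya~\cite{CM}. Our separation argument extends the one of Barker, Berman and Plemmons~\cite{BBP} for $p=2$. The overall picture is suggested by elliptic equations, where an $\LL^2$-estimate extends to nearby exponents (Meyers~\cite{Mey}), the critical exponents are known in the plane (Astala~\cite{Ast}), and self-similar measures show that they are sharp (Faraco~\cite{Far}). The main new step is to turn the failure of accretivity into an information structure, and then into a pair of priors for the given nonlinear game.

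Section~\ref{se:model} sets up the model. Section~\ref{se:lip} defines the critical exponents and proves a Lipschitz estimate between them. Section~\ref{se:stab} contains the stability theorem, Section~\ref{se:quad} treats quadratic games, and Section~\ref{se:concl} lists what remains open. Three auxiliary lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $|x|:=\max_i\|x_i\|$ for a profile $x=(x_1,\dots,x_n)$. For a random profile $X$, $\|X\|_q$ is the $\LL^q$-norm of $|X|$, written $\|X\|_{\LL^q(\eta)}$ when the measure matters. For $t\in\R$ and $r>0$, let $t\pw{r}:=|t|^r\sgn t$. The letters $c,C$ denote positive constants that may depend on the game and on the exponents in use, but not on the priors or on $\epsilon$. The symbol $\asymp$ means equality up to such constants.

\section{The Model}\label{se:model}

There are $n\ge2$ players, indexed by $i\in N$. The action space $\A_i\subset\R^{m_i}$ is a polytope with nonempty interior. The type of player $i$ is $\theta_i=(s_i,h_i)\in\Theta_i:=S_i\times H_i$. Here $S_i$ is a nonempty compact convex subset of a Euclidean space, possibly a single point, and $H_i\subset\R^{m_i}$ is compact and convex with nonempty interior. Products over the players are denoted by $\A,S,H,\Theta$. The utility function is
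\[
u_i(a,\theta)=v_i(a,s)+h_i^\top a_i .
\]
Thus $s$ may enter all utilities in a general way, and $h_i$ is a private shock to marginal utility, such as the negative of a marginal cost. Let $G_i:=-\nabla_{a_i}v_i$ and $G:=(G_1,\dots,G_n)$.

\begin{assumption}\label{ass:mon}
(a) The functions $v_i$ and $G$ are continuous, and $G$ has a Jacobian $J(a,s)$ with respect to $a$ that is continuous on $\A\times S$ and Lipschitz in $a$ uniformly in $s$. (b) There are $w\in\R^n_{++}$ and $\sigma>0$ such that
\[
\sum_{i\in N}w_i\,x_i^\top\big(J(a,s)x\big)_i\ge\sigma|x|^2\quad\text{for all }a,\ s\text{ and }x.
\]
\end{assumption}

Part (b) is strong monotonicity after a rescaling of the utilities. It implies that $u_i$ is strongly concave in $a_i$. The next assumption is used only for lower bounds.

\begin{assumption}\label{ass:rich}
(a) $G_i(\A\times S)\subset\operatorname{int}H_i$ for $i\in N$. (b) For some $i\ne j$, the block $J_{ij}$ is not identically zero.
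\end{assumption}

Part (a) says that the shocks have enough range to make any action optimal. Part (b) excludes games in which nobody reacts to a rival.

An \emph{information structure} is a probability space with countably generated sub-$\sigma$-fields $\I_1,\dots,\I_n$ and $\I_i$-measurable random variables $s_i\in S_i$. A random profile $X$ is \emph{adapted} if each $X_i$ is $\I_i$-measurable. For an integrable profile we put
\[
\bE X:=\big(\E[X_i\mid\I_i]\big)_{i\in N}.
\]

\begin{definition}[BNE]
\rm Given an information structure and a bounded adapted profile $h$, a BNE is an adapted profile $f$ with values in $\A$ such that
\begin{equation}\label{eq:BNE}
h-\bE\,G(f,s)\in\N_\A(f)\quad\text{almost surely},
\end{equation}
where $\N_\A$ is the normal cone. Profiles that agree almost surely are identified.
\end{definition}

By concavity, \eqref{eq:BNE} says that almost every type maximizes its conditional expected utility. With $\langle X,X'\rangle:=\E\sum_iw_iX_i^\top X_i'$, it is equivalent to the variational inequality
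\begin{equation}\label{eq:VI}
\langle G(f,s)-h,\,g-f\rangle\ge0\quad\text{for all adapted $g$ with values in $\A$}.
\end{equation}
Its operator is Lipschitz and strongly monotone, so there is a unique BNE, see Ui~\cite{Ui}. We denote it by $\Phi(h)$. Adding the inequalities \eqref{eq:VI} for two shock profiles shows that $\Phi$ is Lipschitz in $\LL^2$.

A prior $\eta\in\mathscr P(\Theta)$ defines the information structure in which $\I_i$ is generated by $\theta_i$. We write $\bE^\eta$ for its operator and $f_\eta$ for its BNE. As in Huber~\cite{Hub} and Su and Xu~\cite[Theorem 6.2(ii)]{SX}, an \emph{$\epsilon$-contamination} of $\eta$ is a prior
\[
\mu=(1-\epsilon)\eta+\epsilon\hat\eta,\qquad\hat\eta\in\mathscr P(\Theta).
\]
For $0<\epsilon\le1/2$ we have $\eta\le2\mu$, so $f_\mu$ is defined $\eta$-almost everywhere. With $\eta_i$ denoting the marginal on $\Theta_i$, the quantities to be determined are
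\begin{equation}\label{eq:moduli}
\omega_q(\epsilon):=\sup_{\eta,\hat\eta}\|f_\mu-f_\eta\|_{\LL^q(\eta)},\qquad
\omega^=_q(\epsilon):=\sup_{\eta,\hat\eta:\ \hat\eta_i=\eta_i\ \forall i}\|f_\mu-f_\eta\|_{\LL^q(\eta)} .
\end{equation}
The constraint in $\omega_q^=$ is the equal marginals condition of \cite[Assumption 6.2]{SX}.

In our constructions each player also observes a payoff-irrelevant \emph{label} with values in a Polish space. Lemma~\ref{lem:labels} shows that allowing labels does not change the suprema in \eqref{eq:moduli} for $q<\infty$.

\section{Lipschitz continuity of the equilibrium mapping}\label{se:lip}

\subsection{The critical exponents}

For a nonempty face $F$ of $\A_i$, including $\A_i$ itself, let $T_F:=\operatorname{span}(F-F)$. A \emph{position} of player $i$ is a triple $z_i=(F_i,a_i,s_i)$, where $F_i$ is a face, $a_i\in F_i$ and $s_i\in S_i$. The positions form a finite disjoint union of compact sets. For a profile $z$ of positions we write $J(z):=J(a,s)$. The set
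\[
\Sigma:=\{(z,x):\ x_i\in T_{F_i}\text{ for }i\in N,\ |x|=1\}
\]
is compact.

\begin{definition}[Admissible exponent]\label{def:adm}
\rm Let $1<p<\infty$. A \emph{$p$-multiplier} is a family $\psi$ of continuous functions $\psi_i(z_i,x_i)\in T_{F_i}$, defined for $x_i\in T_{F_i}$, such that $\psi_i(z_i,tx_i)=t\pw{p-1}\psi_i(z_i,x_i)$ for all $t\in\R$. The exponent $p$ is \emph{admissible} if some $p$-multiplier satisfies
\[
Q_\psi(z,x):=\sum_{i\in N}\psi_i(z_i,x_i)^\top\big(J(z)x\big)_i>0\quad\text{on }\Sigma.
\]
\end{definition}

The essential restriction is that $\psi_i$ depends only on what player $i$ knows. Under Assumption~\ref{ass:mon}, $p=2$ is admissible with $\psi_i=w_ix_i$. The admissible set is open, because $\|x_i\|^{k-p}\psi_i$ is a $k$-multiplier that tends to $\psi_i$ uniformly on $\Sigma$ as $k\to p$. We define the \emph{critical exponents}
\[
1\le p_-<2<p_+\le\infty
\]
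as the endpoints of the largest interval of admissible exponents that contains $2$. An endpoint that lies in $(1,\infty)$ is not admissible.

We first locate the contraction condition on this scale. For smooth utilities, \cite[Assumption 3.2]{SX} says that $x_i^\top J_{ii}x_i\ge\sigma_i\|x_i\|^2$ with $\sigma_i>0$, and $\|J_{ij}\|\le\tau_{ij}$ for $j\neq i$. The matrix $M$ has entries $M_{ij}=\tau_{ij}/\sigma_i$ and zero diagonal.

\begin{proposition}\label{prop:SX}
If Assumption~\ref{ass:mon}(a) holds and $\rho(M)<1$, then Assumption~\ref{ass:mon}(b) holds, $p_-=1$ and $p_+=\infty$.
\end{proposition}

\begin{proof}
By \cite[Proposition 4.1]{SX}, applied to $M$ and $M^\top$, there are $\xi,\ell\in\R^n_{++}$ and $\alpha<1$ with $M\xi\le\alpha\xi$ and $M^\top\ell\le\alpha\ell$. Take $\psi_i=\ell_i\sigma_i^{-1}\xi_i^{1-p}\|x_i\|^{p-2}x_i$ and put $t_i=\|x_i\|/\xi_i$. Young's inequality $t_i^{p-1}t_j\le\frac{p-1}pt_i^p+\frac1pt_j^p$ gives
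\begin{equation}\label{eq:young}
Q_\psi\ \ge\ \sum_i\ell_i\xi_it_i^p-\sum_{i,j}\ell_iM_{ij}\xi_j\,t_i^{p-1}t_j\ \ge\ (1-\alpha)\sum_i\ell_i\xi_it_i^p .
\end{equation}
So every $p$ is admissible. The case $p=2$, which is the classical diagonal stability of M-matrices, is Assumption~\ref{ass:mon}(b).
\end{proof}

\subsection{Admissible exponents}

\begin{theorem}[Lipschitz continuity in $\LL^p$]\label{thm:lip}
Let Assumption~\ref{ass:mon} hold and let $p$ be admissible. There is a constant $C$ such that, in every information structure and for all bounded adapted $h$ and $b$,
\[
\|\Phi(h+b)-\Phi(h)\|_p\le C\|b\|_p .
\]
\end{theorem}

\begin{proof}
Suppose first that the $\I_i$ are finite, and discard their null atoms. The path $f^t:=\Phi(h+tb)$, $0\le t\le1$, is Lipschitz in a finite-dimensional space, so it has a derivative $\dot f^t$ for almost every $t$. On each atom of $\I_i$, let $F_i^t$ be the face that contains $f_i^t$ in its relative interior, and let $z_i^t=(F_i^t,f_i^t,s_i)$. By \eqref{eq:BNE}, the $i$th block of $h+tb-\bE G(f^t,s)$ is orthogonal to $T_{F_i^t}$.

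There are finitely many ways to assign faces to atoms, and a subset of $\R$ has at most countably many isolated points. Hence almost every $t$ is a limit of other parameters with the same assignment. Differentiating along these parameters, we obtain
\[
\dot f_i^t\in T_{F_i^t},\qquad b_i-\E\big[(J(z^t)\dot f^t)_i\mid\I_i\big]\perp T_{F_i^t}.
\]
Let $\psi$ be as in Definition~\ref{def:adm}. By compactness and homogeneity, $Q_\psi\ge c|x|^p$ and $\|\psi_i\|\le C\|x_i\|^{p-1}$. The vector $\psi_i(z_i^t,\dot f_i^t)$ is $\I_i$-measurable and lies in $T_{F_i^t}$. Therefore
\[
c\|\dot f^t\|_p^p\le\E\,Q_\psi(z^t,\dot f^t)=\E\sum_i\psi_i(z_i^t,\dot f_i^t)^\top b_i\le C\|\dot f^t\|_p^{p-1}\|b\|_p .
\]
Thus $\|\dot f^t\|_p\le C\|b\|_p$, and integration in $t$ gives the estimate.

In general, take increasing finite $\sigma$-fields that generate $\I_i$, replace $s_i,h_i,b_i$ by their conditional expectations, and pass to the limit by Lemma~\ref{lem:approx}.
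\end{proof}

\subsection{Inadmissible exponents}

At an inadmissible exponent there is a self-similar information structure in which deviations of all sizes support one another in the linearized game. For a profile $Y$ and $L>1$, we decompose $Y=Y^\lo+Y^\md+Y^\hi$ block by block:
\[
Y_i^\lo=Y_i\one_{\{\|Y_i\|\le1\}},\qquad Y_i^\md=Y_i\one_{\{1<\|Y_i\|\le L\}},\qquad Y_i^\hi=Y_i\one_{\{\|Y_i\|>L\}} .
\]

\begin{proposition}[Pareto information structure]\label{prop:pareto}
Let Assumption~\ref{ass:mon} hold and let $p\in(1,\infty)$ be inadmissible. There are a random profile $z$ of positions and a random profile $Y$ with $Y_i\in T_{F_i}$ such that:
\begin{itemize}
\item[(i)] $(z,Y)$ and $(z,-Y)$ have the same law, and $r:=|Y|$ satisfies $\PP(r>t)=t^{-p}$ for $t\ge1$;
\item[(ii)] if $\I_i$ is generated by $(z_i,Y_i-Y_i^\lo)$, and $\Pi$ projects each block orthogonally onto $T_{F_i}$, then
\begin{equation}\label{eq:balance}
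\Pi\,\bE[J(z)Y]=0 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
The functions $Q_\psi$, where $\psi$ ranges over all $p$-multipliers, form a linear subspace of $C(\Sigma)$. This subspace does not meet the open convex cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\pi$ on $\Sigma$ with
\begin{equation}\label{eq:pi}
\int Q_\psi\,d\pi=0\quad\text{for every $p$-multiplier }\psi .
\end{equation}
Since $Q_\psi$ is even in $x$, we may take $\pi$ invariant under $x\mapsto-x$. Let $(z,x)$ have law $\pi$, let $r$ be independent of it with density $pr^{-p-1}$ on $(1,\infty)$, and put $Y=rx$. Then (i) holds, and $Y$ is integrable.

For (ii), it suffices to show that
\begin{equation}\label{eq:test}
\E\big[\varphi(z_i,Y_i-Y_i^\lo)^\top(J(z)Y)_i\big]=0
\end{equation}
for each bounded continuous $\varphi$ with $\varphi(z_i,\cdot)\in T_{F_i}$. The part of $\varphi$ that is even in its second argument contributes zero by (i). So let $\varphi$ be odd, and in particular $\varphi(z_i,0)=0$. Since $\|x_i\|\le1$, integrating out $r$ turns the left side of \eqref{eq:test} into $\int\psi_i(z_i,x_i)^\top(J(z)x)_i\,d\pi$, where $\psi_i(z_i,0)=0$ and
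\[
\psi_i(z_i,x_i)=p\int_{1/\|x_i\|}^\infty\varphi(z_i,rx_i)\,r^{-p}\,dr
=p\|x_i\|^{p-1}\int_1^\infty\varphi\Big(z_i,\frac{tx_i}{\|x_i\|}\Big)t^{-p}\,dt .
\]
Together with $\psi_j=0$ for $j\ne i$, this is a $p$-multiplier. Now \eqref{eq:test} follows from \eqref{eq:pi}.
\end{proof}

We have $|Y^\hi|\le r\one_{\{r>L\}}$ and $|Y^\md|\le\min\{r,L\}$, and $|Y^\md|=r$ when $r\le L$. Hence, with constants independent of $L$,
\begin{equation}\label{eq:mom}
\|Y\|_k\le C,\quad\|Y^\hi\|_k\le CL^{1-p/k}\quad(1\le k<p);\qquad
\|Y^\md\|_k\le CL^{1-p/k}\quad(k>p).
\end{equation}

\section{Stability of BNE}\label{se:stab}

\begin{theorem}[Sharp stability exponents]\label{thm:main}
Let Assumptions~\ref{ass:mon} and~\ref{ass:rich} hold, and let $1\le q<\infty$. As $\epsilon\downarrow0$:
\begin{itemize}
\item[(i)] $\omega_q(\epsilon)=\epsilon^{1/\max\{q,p_-\}+o(1)}$. If $q>p_-$, then $\omega_q(\epsilon)\asymp\epsilon^{1/q}$.
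\item[(ii)] $\omega_q^=(\epsilon)=\epsilon^{\min\{1,p_+/q\}+o(1)}$. If $q<p_+$, then $\omega_q^=(\epsilon)\asymp\epsilon$.
\item[(iii)] Each of the two exponents is attained, along a sequence $\epsilon\downarrow0$, by a single pair $(\eta,\hat\eta)$ of the corresponding kind.
\end{itemize}
The upper bounds do not require Assumption~\ref{ass:rich}.
\end{theorem}

The two critical exponents describe opposite flows of influence. At $p_-$, a rare event causes a large deviation by a few types, which passes to ever more numerous types at ever smaller amplitudes. At $p_+$, a small change in the beliefs of common types is amplified as it passes to rarer ones. Both effects come from Proposition~\ref{prop:pareto}. We cut its solution off at the two ends, and we control the resulting errors by applying Theorem~\ref{thm:lip} at an admissible exponent close to the critical one.

\medskip
\begin{proof}
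\underline{Step 1: upper bounds}.
Let $\lambda_i:=(1-\epsilon)\,d\eta_i/d\mu_i\in[0,1]$. The belief of player $i$ under $\mu$ is the mixture of its beliefs under $\eta$ and $\hat\eta$ with weights $\lambda_i$ and $1-\lambda_i$. In the information structure of $\eta$, we therefore have $f_\mu=\Phi(h+b)$ with $b:=(\bE^\eta-\bE^\mu)G(f_\mu,s)$ and $\|b_i\|\le C(1-\lambda_i)$. Moreover, $\int(1-\lambda_i)\,d\eta_i\le2\int(1-\lambda_i)\,d\mu_i=2\epsilon$, and $\lambda_i=1-\epsilon$ if the marginals agree. Thus
\begin{equation}\label{eq:b}
\|b\|_\infty\le C\ \text{ and }\ \|b\|_1\le C\epsilon\ \text{ in general},\qquad
\|b\|_\infty\le C\epsilon\ \text{ for equal marginals}.
\end{equation}
For $k\in(p_-,p_+)$, Theorem~\ref{thm:lip} gives $\omega_k\le C\epsilon^{1/k}$ and $\omega_k^=\le C\epsilon$. Put $\Delta=f_\mu-f_\eta$. Then $\|\Delta\|_q\le\|\Delta\|_k$ if $q\le k$, and $\|\Delta\|_q\le C\|\Delta\|_k^{k/q}$ if $q\ge k$, because $\A$ is bounded. Taking $k$ close to $p_-$ in (i), and close to $p_+$ in (ii), gives all the upper bounds.

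\underline{Step 2: the bounds $\omega_q^=\ge c\epsilon$ and $\omega_q\ge c\epsilon^{1/q}$}.
By Assumption~\ref{ass:rich}(b), there are $i\neq j$, $s\in S$ and $a^+,a^-\in\operatorname{int}\A$ that differ only in block $j$ and satisfy $G_i(a^+,s)\ne G_i(a^-,s)$. Give players $i$ and $j$ fair signs as labels, independent under $\eta$ and equal under $\hat\eta$. The other players observe nothing. Let $f=a^\pm$ according to the sign of player $j$, and use the shocks $h=\bE^\eta G(f,s)\in H$ in both priors. The marginals agree, and $f_\eta=f$.

For any $\epsilon\in(0,1]$, the $i$th block of $\bE^\mu G(f,s)-h$ has norm $\frac\epsilon2\|G_i(a^+,s)-G_i(a^-,s)\|$. If $f_\mu$ is interior, then $\bE^\mu G(f_\mu,s)=h$, and Lipschitz continuity of $G$ gives $\|f_\mu-f\|_\infty\ge c\epsilon$. Otherwise $\|f_\mu-f\|_\infty\ge c$. Each of the four states has $\eta$-probability $1/4$, so $\|f_\mu-f_\eta\|_{\LL^q(\eta)}\ge c\epsilon$.

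Now let $\eta^0$ be a point mass that every player can distinguish from these four states, and contaminate $(1-\epsilon)\eta^0+\epsilon\eta$ by $\hat\eta$. Conditional on the four states, this is a contamination of $\eta$ of size $1/(2-\epsilon)\ge1/2$. Hence $\omega_q(\epsilon)\ge c\epsilon^{1/q}$.

\underline{Step 3: placing the Pareto structure in the game}.
Let $\N_F$ be the normal cone of $\A_i$ on the relative interior of a face $F$. It spans $T_F^\perp$, and it is contained in the normal cone at every point of $F$. Choose $o_F$ in the relative interior of $F$, a short vector $\nu_F$ in the relative interior of $\N_F$, and $\kappa>0$ such that, for all faces and all $\|y\|\le\kappa$,
\[
o_F+y\in F\ \text{ if }y\in T_F,\qquad
\nu_F+y\in\N_F\ \text{ if }y\perp T_F,\qquad
\operatorname{conv}G_i(\A\times S)+\nu_F+y\subset H_i .
\]
Let $(z,Y)$ come from Proposition~\ref{prop:pareto}, with $z_i=(F_i,a_i,s_i)$. Write $J=J(z)$ and $\nu=(\nu_{F_i})_i$. In any information structure in which player $i$ knows $z_i$, if $g$ and $h$ are adapted and $g_i\in F_i$, then
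\begin{equation}\label{eq:verify}
e:=\bE G(g,s)+\nu-h,\quad|e|\le\kappa\qquad\Longrightarrow\qquad g=\Phi(h+\Pi e).
\end{equation}
Indeed, $h+\Pi e-\bE G(g,s)=\nu-(e-\Pi e)$, and the $i$th block of this vector lies in $\N_{F_i}$.

For $R\in(0,1)$ put $a_i^R:=(1-R)a_i+Ro_{F_i}$. If $y,y'$ have blocks in $T_{F_i}$ and $|y|,|y'|\le\kappa R$, then $a_i^R+y_i\in F_i$ and
\begin{equation}\label{eq:taylor}
\big|G(a^R+y,s)-G(a^R+y',s)-J(y-y')\big|\le\Lambda R\,|y-y'|
\end{equation}
for a constant $\Lambda$, by Assumption~\ref{ass:mon}(a). In Steps 4 and 5, $L$ is large, $R$ is small, and
\[
\delta:=\kappa R/L .
\]
The constants there do not depend on $L$ or $R$.

\underline{Step 4: the lower bound at $p_-$}.
In view of Step 2, we may assume $p:=p_->1$. Use the information structure of Proposition~\ref{prop:pareto} for this $p$. Fix $k\in(p,2]$ and set
\[
R=L^{p/k-1},\qquad f=a^R,\qquad h=\bE G(f,s)+\nu,\qquad g=f+\delta Y^\md .
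\]
Then $f=\Phi(h)$. The profile $e=\bE[G(g,s)-G(f,s)]$ satisfies $|e|\le CR$, so $g=\Phi(h+\Pi e)$ for large $L$ by \eqref{eq:verify}. By \eqref{eq:balance}, \eqref{eq:mom} and \eqref{eq:taylor},
\[
\Pi e=-\delta\,\Pi\bE[JY^\lo]-\delta V+e',\qquad V:=\Pi\bE[JY^\hi],\qquad
\|e'\|_k\le C\Lambda R\,\delta L^{1-p/k}\le C\delta .
\]
The first term is bounded by $C\delta$. To treat $V$, put $\lambda=L^{(p-1)/(k-1)}$, $B_i=\{\|V_i\|>\lambda\}\in\I_i$ and $B=\bigcup_iB_i$. Since $\|V\|_1\le CL^{1-p}$,
\[
\E\big[\|V_i\|^k\one_{B_i^c}\big]\le C\lambda^{k-1}L^{1-p}=C,\qquad
\PP(B)\le C_0L^{-k(p-1)/(k-1)}=:\epsilon .
\]
Change the shocks only on these rare events, by setting $h_i':=h_i+\one_{B_i}(\Pi e)_i\in H_i$. Then $\|h+\Pi e-h'\|_k\le C\delta$, and Theorem~\ref{thm:lip} gives
\[
\|\Phi(h')-g\|_k\le C_1\delta .
\]
Let $K\ge2$ and $L\ge2K$. On the event $\{K<r\le L\}$, which has probability at least $K^{-p}/2$, we have $|g-f|>K\delta$. By Markov's inequality, $|\Phi(h')-g|>K\delta/2$ has probability at most $(2C_1/K)^k$. Since $k>p$, we can fix $K$ so that this is at most $K^{-p}/4$. Thus
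\begin{equation}\label{eq:lowerminus}
\PP\big(|\Phi(h')-\Phi(h)|\ge\delta\big)\ge K^{-p}/4 .
\end{equation}

Take $(z_i,Y_i-Y_i^\lo)$ as the label of player $i$. Let $\mu$ be the joint law of the labels and $(s,h)$, and let $\mu'$ be that of the labels and $(s,h')$. The two laws coincide when conditioned on $B^c$; call this conditional law $\eta$. Both $\mu$ and $\mu'$ dominate $(1-\epsilon)\eta$, so both are $\epsilon$-contaminations of $\eta$. By \eqref{eq:lowerminus}, for large $L$,
\[
2\omega_q(\epsilon)\ge\|f_{\mu'}-f_\mu\|_{\LL^1(\eta)}\ge(K^{-p}/4-\epsilon)\,\delta\ge cL^{p/k-2}.
\]
Every small $\epsilon$ arises from some $L$. Hence $\omega_q(\epsilon)\ge c\epsilon^\gamma$ with $\gamma=\frac{(2-p/k)(k-1)}{k(p-1)}$. As $k\downarrow p$ we have $\gamma\to1/p$. With Steps 1 and 2, this proves (i).

\underline{Step 5: the lower bound at $p_+$}.
In view of Step 2, we may assume $p:=p_+<\infty$. Let $(z,Y)$ and $\I_i$ come from Proposition~\ref{prop:pareto} for this $p$. Fix $k$ with $\max\{2,p/2\}\le k<p$, and set $L=1/\epsilon$ and $R=L^{1-p/k}$. Let $\zeta$ be a sign independent of $(z,Y)$. It is fair under $\eta$ and equals $+1$ under $\hat\eta$, so it has mean $\epsilon$ under $\mu$. Player $i$ observes the label
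\[
(z_i,W_i),\qquad W_i:=\zeta Y_i^\lo+Y_i^\md+Y_i^\hi .
\]
By the symmetry of $(z,Y)$, the law of $(z,W_i)$ given $\zeta$ does not depend on $\zeta$. So each label has the same law under $\eta$ and $\hat\eta$, we have $\bE^\mu=(1-\epsilon)\bE^\eta+\epsilon\bE^{\hat\eta}$, and $\bE^\eta$ and $\bE^{\hat\eta}$ agree on functions of $z$. Define the adapted profiles
\[
f=a^R+\kappa R\,\zeta Y^\lo,\qquad h=\bE^\eta G(f,s)+\nu,\qquad g=f+\delta Y^\md ,
\]
and use the shocks $h$, as functions of the labels, in both priors. The marginals agree, and $f_\eta=f$. We show that $g$ is close to $f_\mu$.

Under $\mu$, the profile $e$ in \eqref{eq:verify} is
\[
e=\bE^\mu\big[G(g,s)-G(f,s)\big]+\epsilon(\bE^{\hat\eta}-\bE^\eta)\big[G(f,s)-G(a^R,s)\big].
\]
Hence $|e|\le CR$, and \eqref{eq:verify} applies for large $L$. Since $\epsilon\kappa R=\delta$, \eqref{eq:taylor} and \eqref{eq:mom} give
\[
e=\delta U+e',\qquad U:=\bE^\mu[JY^\md]+(\bE^{\hat\eta}-\bE^\eta)[\zeta JY^\lo],\qquad\|e'\|_k\le C\Lambda R\,\delta .
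\]
We compute $U_i$ on two events that player $i$ can tell apart.

On $\{\|Y_i\|>1\}$ the label is $(z_i,Y_i)$, and $\zeta$ is independent of $(z,Y)$. So there $U_i=\E[(JY^\md+JY^\lo)_i\mid\I_i]$. By \eqref{eq:balance}, $(\Pi U)_i$ equals the projection of $-\E[(JY^\hi)_i\mid\I_i]$, whose $\LL^k$-norm is at most $CL^{1-p/k}$.

On $\{\|Y_i\|\le1\}$ the label is $(z_i,\tilde Y_i)$, where $\tilde Y:=\zeta Y$. Under each of the three priors, $(z,\tilde Y)$ is independent of $\zeta$ and has the law of $(z,Y)$. Since $\zeta Y^\lo=\tilde Y^\lo$, the second term of $U_i$ vanishes. Since $Y^\md=\zeta\tilde Y^\md$, the first term equals $\epsilon\,\E[(J\tilde Y^\md)_i\mid z_i,\tilde Y_i]$. Its $\LL^k$-norm is at most $C/L\le CL^{1-p/k}$, because $k\ge p/2$.

Theorem~\ref{thm:lip}, applied under $\mu$, and the inequality $\eta\le2\mu$ now give
\[
\|f_\mu-g\|_{\LL^k(\eta)}\le C_1\delta L^{1-p/k}=C_1\kappa R\,L^{-p/k}.
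\]
Let $1<K\le L$. On the event $\{L/K<r\le L\}$, which has probability $(K^p-1)L^{-p}$, we have $|g-f|>\kappa R/K$. By Markov's inequality, $|f_\mu-g|>\kappa R/(2K)$ has $\eta$-probability at most $(2C_1K)^kL^{-p}$. Since $k<p$, we can fix $K$ with $K^p-1-(2C_1K)^k\ge1$. Thus
\begin{equation}\label{eq:lowerplus}
\eta\big(|f_\mu-f_\eta|\ge\kappa R/(2K)\big)\ge\epsilon^p .
\end{equation}
Hence $\omega_q^=(\epsilon)\ge cR\,\epsilon^{p/q}=c\,\epsilon^{p/q+p/k-1}$. Letting $k\uparrow p$ and using Steps 1 and 2, we obtain (ii).

\underline{Step 6: a single pair}.
Let $\epsilon_l=2^{-l^2}$ for $l\ge1$. By Lemma~\ref{lem:labels}, there are finitely supported pairs $(\eta^l,\hat\eta^l)$ that achieve at least half of the relevant supremum at $\epsilon_l$, such that no type of any player occurs for two values of $l$. Put $\eta=\sum_l2^{-l}\eta^l$ and $\hat\eta=\sum_l2^{-l}\hat\eta^l$. All players know $l$, so the equilibria are computed separately for each $l$. The error at $\epsilon_l$ is then at least $2^{-l-1}=\epsilon_l^{o(1)}$ times the supremum. This proves (iii).
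\end{proof}

\begin{remark}[Regular priors]
\rm For $q<\infty$, the suprema in \eqref{eq:moduli} are unchanged if the priors must have smooth positive densities on $\Theta$, in which case the beliefs are Lipschitz as in \cite{SX}. To see this, start from a finitely supported pair and replace $\theta_i$ by $(1-t)\theta_i+t\xi_i$, where the $\xi_i$ are independent noises with smooth densities compactly supported in the relative interior of $\Theta_i$. For small $t$ the new type reveals $(\theta_i,\xi_i)$. Observing $\xi_i$ does not alter the original BNE, so the equilibria converge as $t\downarrow0$ by Lemma~\ref{lem:approx}. Then mix both priors with a small multiple of the uniform distribution and use Step 1. The regularity constants of the resulting priors depend on $\epsilon$.
\end{remark}

\begin{remark}[Data-driven problems]
\rm The error cannot be avoided by a different use of the data. Suppose that an analyst knows $\mu$ exactly, and knows that it is an $\epsilon$-contamination of the true prior. Both $\eta$ and $\mu$ itself are then possible truths, and every estimate $\tilde f$ satisfies
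\[
\|f_\mu-f_\eta\|_{\LL^q(\eta)}\le\|\tilde f-f_\eta\|_{\LL^q(\eta)}+2\|\tilde f-f_\mu\|_{\LL^q(\mu)} .
\]
So the best worst-case error of any estimator lies between $\omega_q(\epsilon)/3$ and $\omega_q(\epsilon)$.
\end{remark}

\section{BNE in quadratic games}\label{se:quad}

We now let each $\A_i$ be an interval and
\begin{equation}\label{eq:LQ}
u_i(a,\theta)=h_ia_i-\tfrac12A_{ii}a_i^2-\sum_{j\ne i}A_{ij}a_ia_j .
\end{equation}
Then $G(a,s)=Aa$, and $M_{ij}=|A_{ij}|/A_{ii}$ for $i\ne j$. The following assumption replaces Assumptions~\ref{ass:mon} and~\ref{ass:rich}.

\begin{assumption}\label{ass:LQ}
(a) The matrix $A$ is irreducible, and $J=A$ satisfies Assumption~\ref{ass:mon}(b). (b) There is $a^\circ\in\operatorname{int}\A$ with $Aa^\circ\in\operatorname{int}H$.
\end{assumption}

\subsection{The spectral threshold and exact rates}

\begin{proposition}\label{prop:LQ}
Let Assumption~\ref{ass:LQ}(a) hold, and let $1<p<\infty$.
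\begin{itemize}
\item[(i)] The exponent $p$ is admissible if and only if there is $d\in\R^n_{++}$ with
\begin{equation}\label{eq:accr}
\sum_{i\in N}d_i\,x_i\pw{p-1}(Ax)_i>0\quad\text{for all }x\ne0 .
\end{equation}
If it is not, the measure $\pi$ in \eqref{eq:pi} can be chosen with finite support, with $F_i=\A_i$, and with $(a,s)$ equal to any prescribed point.
\item[(ii)] The exponent $p$ is admissible for $A$ if and only if $p/(p-1)$ is admissible for $A^\top$.
\item[(iii)] If $\rho(M)\le1$, then $p_-=1$ and $p_+=\infty$. If $\rho(M)>1$, then $1<p_-<2<p_+<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
\underline{Part (i)}. Condition \eqref{eq:accr} provides a multiplier. Conversely, at a fixed position with $F_i=\A_i$, every $p$-multiplier has the form $d_ix_i\pw{p-1}$ with $d\in\R^n$, and testing \eqref{eq:accr} on coordinate vectors forces $d_i>0$. If no $d$ satisfies \eqref{eq:accr}, the origin lies in the convex hull of the compact set $\{(x_i\pw{p-1}(Ax)_i)_{i\in N}:|x|=1\}$. A finite convex combination representing the origin gives $\pi$, after symmetrization.

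\underline{Part (ii)}. With $y_i=d_ix_i\pw{p-1}$, the sum in \eqref{eq:accr} equals $\sum_i(y_i/d_i)\pw{1/(p-1)}(A^\top y)_i$.

\underline{Part (iii)}. The case $\rho(M)<1$ is Proposition~\ref{prop:SX}. If $\rho(M)=1$, use the Perron vectors of $M$ as $\xi$ and $\ell$ in \eqref{eq:young}. This gives $Q_\psi\ge0$. Equality at some $x\ne0$ requires $t_i=t_j$ whenever $M_{ij}>0$, so all $t_i$ are equal by irreducibility. It also requires $A_{ij}x_ix_j\le0$ for $i\ne j$. Together these give $Ax=0$, which contradicts strong monotonicity.

Next suppose that $p_+=\infty$. For $p\ge3$, take $d$ from \eqref{eq:accr} and put $B_{ij}=(d_i/d_j)^{1/p}A_{ij}$. Then $\sum_iy_i\pw{p-1}(By)_i\ge0$ for all $y$. Let $B_{ij}$ be an off-diagonal entry of largest modulus. The choice $y_i=1$, $y_j=-\frac12\sgn B_{ij}$, with the other coordinates zero, gives $|B_{ij}|\le4(A_{ii}+A_{jj})$. So $B$ is bounded uniformly in $p$. For any $i$ and $t\in(0,1)$, the choice $y_i=1$ and $y_j=-t\sgn B_{ij}$ for all $j\neq i$ then gives
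\[
t\sum_{j\ne i}|B_{ij}|/A_{ii}\le1+Ct^{p-1},
\]
with $C$ independent of $p$. These sums are the row sums of a nonnegative matrix similar to $M$. Hence $t\rho(M)\le1+Ct^{p-1}$. Letting $p\to\infty$ and then $t\to1$ yields $\rho(M)\le1$. If $p_-=1$, we apply this to $A^\top$ by Part (ii). Transposing $A$ does not change $\rho(M)$.
\end{proof}

\begin{theorem}[Exact rates in quadratic games]\label{thm:quad}
Consider the game \eqref{eq:LQ} under Assumption~\ref{ass:LQ}, and let $\epsilon\downarrow0$.
\begin{itemize}
\item[(i)] The conclusions of Theorem~\ref{thm:main} hold. In particular, if $\rho(M)\le1$, then $\omega_1(\epsilon)=\epsilon^{1+o(1)}$ and $\omega_q^=(\epsilon)\asymp\epsilon$ for $1\le q<\infty$.
\item[(ii)] If $\rho(M)>1$, then
\[
\omega_q(\epsilon)\asymp\epsilon^{1/p_-}\quad(1\le q<p_-),\qquad
\omega_q^=(\epsilon)\asymp\epsilon^{p_+/q}\quad(p_+<q\le\infty).
\]
\end{itemize}
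\end{theorem}

The case $q=\infty$ says that $\omega_\infty^=(\epsilon)$ does not tend to zero. So above the threshold, no pointwise stability bound can be uniform over priors, even if the belief of every type changes by at most $\epsilon$ in total variation.

\medskip
\begin{proof}
\underline{Lower bounds}.
In Step 2 of the proof of Theorem~\ref{thm:main}, take $a^\pm$ close to $a^\circ$. In Steps 3--5, take $\pi$ from Proposition~\ref{prop:LQ}(i), with $a_i=o_{F_i}=a_i^\circ$. Then $\nu=0$ and $\Pi$ is the identity. Since $\Lambda=0$ in \eqref{eq:taylor}, the errors $e'$ vanish, and we may keep $R$ equal to a small constant. All shocks then lie close to $Aa^\circ$, and hence in $H$.

Inequality \eqref{eq:lowerplus} now gives $\omega_q^=(\epsilon)\ge c\epsilon^{p_+/q}$ with $c$ independent of $q$. Since $\omega^=_\infty\ge\omega^=_q$, letting $q\to\infty$ covers $q=\infty$.

In Step 4, let $m>0$ be the smallest nonzero value of any $|x_i|$ on the support of $\pi$, and let $mL>1$. On $\{1<|Y_i|\le mL\}$ we have $r\le L$, so $V_i=0$. The event $\{|Y_i|\le1\}$ is an atom of $\I_i$, and on it $V_i=0$ by symmetry. We may therefore use $B_i=\{|Y_i|>mL\}$ and $\epsilon=(mL)^{-p_-}$. The rest of Step 4 gives $\omega_q(\epsilon)\ge c/L\ge c'\epsilon^{1/p_-}$. Steps 1 and 6 are unchanged, so (i) is proved.

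\underline{Upper bounds in (ii)}.
Let $p\in\{p_-,p_+\}$ and $\Delta=\Phi(h+b)-\Phi(h)$. The normal cone of an interval is monotone, so \eqref{eq:BNE} gives
$\Delta_i\big(b_i-\E[(A\Delta)_i\mid\I_i]\big)\ge0$. For $\lambda>0$, this remains true when the first factor is replaced by $\chi_i(\Delta_i/\lambda)$, with $\chi_i$ from Lemma~\ref{lem:endpoint}. Summing over $i$ and taking expectations, we get
\[
\lambda\,\PP(\lambda\le|\Delta|\le2\lambda)\le C\lambda^{1-p}\,\E\big[|\Delta|^{p-1}|b|\big].
\]
Let $D:=\sup_{\lambda>0}\lambda\,\PP(|\Delta|\ge\lambda)^{1/p}$, which is finite because $\Delta$ is bounded. Summation over dyadic multiples of $\lambda$ gives $D^p\le C\,\E[|\Delta|^{p-1}|b|]$. The decreasing rearrangement of $|\Delta|$ is at most $Dt^{-1/p}$, so $\E[|\Delta|^{p-1}\one_B]\le pD^{p-1}\PP(B)^{1/p}$ for every event $B$. Applying this to the level sets of $|b|$ yields
\begin{equation}\label{eq:weak}
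D\le C\int_0^\infty\PP(|b|>t)^{1/p}\,dt .
\end{equation}
For general contamination, take $p=p_-$. By \eqref{eq:b}, $D\le C\int_0^C(\epsilon/t)^{1/p}dt\le C\epsilon^{1/p}$, and $\|\Delta\|_q\le CD$ for $q<p$. For equal marginals, take $p=p_+$. Then $D\le C\epsilon$, and $\|\Delta\|_q^q\le CD^p$ for $p<q<\infty$ because $\A$ is bounded. The upper bound for $q=\infty$ is trivial.
\end{proof}

In this version of Step 4, $h$ is constant and $\Phi(h)=a^\circ$. So \eqref{eq:lowerminus} and \eqref{eq:weak} also give a rate in the setting of Kajii and Morris~\cite{KM}. If $\rho(M)>1$ and the shock profile equals $Aa^\circ$ with probability at least $1-\epsilon$, then the largest possible mean distance of the BNE from the Nash equilibrium $a^\circ$ is of order $\epsilon^{1/p_-}$.

\begin{example}[Two players with opposed interests]
\rm Let $\A_i=H_i=[-1,1]$, $\beta>0$, and
\[
u_1=h_1a_1-\tfrac12a_1^2-\beta a_1a_2,\qquad u_2=h_2a_2-\tfrac12a_2^2+\beta a_1a_2 .
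\]
Assumption~\ref{ass:LQ} holds for every $\beta$, and $\rho(M)=\beta$. The matrix $A$ commutes with $(x_1,x_2)\mapsto(x_2,-x_1)$, so by averaging we may take $d_1=d_2$ in \eqref{eq:accr}. Hence $p$ is admissible if and only if $\beta\,\Gamma(p)<1$, where
\[
\Gamma(p):=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p}.
\]
This constant is known from the study of the numerical index of $\ell^p$, see \cite{MM}. It increases strictly and continuously from $0$ to $1$ on $[2,\infty)$. For $\beta>1$ we thus have $\Gamma(p_+)=1/\beta$, and $1/p_-=1-1/p_+$ by Proposition~\ref{prop:LQ}(ii). So the exponent of $\omega_1$ takes every value in $(1/2,1)$. For instance, $\Gamma(4)=1/(2\sqrt2)$, and $\beta=2\sqrt2$ gives $\omega_1(\epsilon)\asymp\epsilon^{3/4}$.
\end{example}

\begin{example}[Bayesian Cournot game]
\rm Let the inverse demand be $\alpha-\sum_ja_j$, let firm $i$ have the private marginal cost $\alpha-h_i$, and suppose that Assumption~\ref{ass:LQ}(b) holds. Then $A=I+\one\one^\top$ and $\rho(M)=(n-1)/2$. Averaging over permutations shows that $p$ is admissible if and only if
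\[
\sum_i|x_i|^p+\Big(\sum_ix_i\Big)\Big(\sum_ix_i\pw{p-1}\Big)>0\quad\text{for all }x\ne0 .
\]
Since $A$ is symmetric, $1/p_-=1-1/p_+$. For $n\le3$ we have $\omega_1(\epsilon)=\epsilon^{1+o(1)}$. For $n=4$ and $x=(1,-t,-t,-t)$, the left side is $2-3t+(12t-3)t^{p-1}$, which is negative at $t=0.72$ and $p=12$. Hence $\omega_1(\epsilon)\asymp\epsilon^\gamma$ with $1/2<\gamma<11/12$. Finally, fix $p>2$ and $t\in(1/2,2^{-1/(p-1)})$. If $\lfloor n/3\rfloor$ coordinates equal $1$ and the others equal $-t$, the second term is negative and of order $n^2$ for large $n$. So $p_+\to2$, and the exponent of $\omega_1$ tends to $1/2$ as $n\to\infty$.
\end{example}

\subsection{Unbounded types and actions}

We keep the utilities \eqref{eq:LQ}, but let $a_i\in\R$ and $\theta_i=(s_i,h_i)\in\R^2$, where $s_i$ is a payoff-irrelevant signal. A BNE is now an integrable adapted profile $f$ with $\bE[Af]=h$. The critical exponents are those of $A$, as given by \eqref{eq:accr}.

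\begin{theorem}[Existence and uniqueness in $\LL^q$]\label{thm:unb}
Let Assumption~\ref{ass:LQ}(a) hold.
\begin{itemize}
\item[(i)] Let $1<q<\infty$. Every prior with $h\in\LL^q$ has exactly one BNE in $\LL^q$ if and only if $p_-<q<p_+$.
\item[(ii)] If $\rho(M)>1$, there is a prior with bounded $h$ whose unique square integrable BNE satisfies $\PP(|f|>t)=t^{-p_+}$ for $t\ge1$.
\item[(iii)] If $\rho(M)>1$, there is a prior with $h=0$ that has a nonzero BNE belonging to $\LL^q$ for all $q<p_-$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p_-<q<p_+$, take $d$ from \eqref{eq:accr} for $p=q$, and put $A_t=(1-t)I+tA$ for $0\le t\le1$. For adapted $f\in\LL^q$,
\[
c\|f\|_q^q\le\E\sum_id_if_i\pw{q-1}(A_tf)_i\le C\|f\|_q^{q-1}\|\bE[A_tf]\|_q ,
\]
uniformly in $t$. The operator $f\mapsto\bE[A_tf]$ is the identity at $t=0$. By the method of continuity, it is also a bijection of the adapted profiles in $\LL^q$ at $t=1$. This proves sufficiency in (i), and all of (i) when $\rho(M)\le1$.

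Now let $\rho(M)>1$ and $p\in\{p_-,p_+\}$. Use Proposition~\ref{prop:pareto} with $\pi$ from Proposition~\ref{prop:LQ}(i), and let $s_i=Y_i-Y_i^\lo$. By \eqref{eq:balance}, $f:=Y-Y^\lo$ is a BNE for the bounded shocks $h:=-\bE[AY^\lo]$, and $|f|=r$.

If $p=p_+>2$, then $f$ is the unique BNE in $\LL^2$. This proves (ii), and shows that there is no BNE in $\LL^q$ for $q\ge p_+$.

If $p=p_-<2$, then $f\in\LL^q\setminus\LL^2$ for all $q<p_-$. Subtracting the square integrable BNE for the same shocks proves (iii), and shows that uniqueness fails for $q<p_-$.

It remains to treat $q=p=p_-$. If existence and uniqueness held for all priors, then $g\mapsto\bE[Ag]$ would be a bounded bijection of the adapted profiles in $\LL^p$ for these signals, and so would have a bounded inverse. With $V$ and $B_i$ as in the proof of Theorem~\ref{thm:quad}, we have $\bE[AY^\md]=-\bE[AY^\lo]-V$. Its $i$th block is bounded by $C$ outside $B_i$ and by $CL$ everywhere, and $\PP(B_i)\le CL^{-p}$. So $\|\bE[AY^\md]\|_p\le C$. But $\|Y^\md\|_p^p\ge p\log L$, which is a contradiction as $L\to\infty$.
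\end{proof}

\section{Concluding Remarks}\label{se:concl}

For smooth games, the conditions of Ui and of Su and Xu lie on one scale. Strong monotonicity makes the exponent $2$ admissible, and contraction makes every exponent admissible. Under Assumptions~\ref{ass:mon} and~\ref{ass:rich}, the endpoints of the admissible interval determine the worst-case response of the BNE to a contaminated prior. This response can be of larger order than in any contractive game, although the difference cannot be seen in $\LL^2$.

Some questions remain. For nonlinear games we determine the exponents, but not the lower-order factors when $q\le p_-$ or $q\ge p_+$, and our proof uses the finite face structure of the action spaces. Our lower bounds concern the worst prior, and a particular prior may be much more stable. It would be useful to have corresponding exponents for restricted families, such as affiliated priors.

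\appendix
\section{Appendix}

\subsection{Approximation of information structures}

The first lemma is the usual Galerkin argument for strongly monotone variational inequalities.

\begin{lemma}\label{lem:approx}
Let Assumption~\ref{ass:mon} hold, and let $\I_i^1\subset\I_i^2\subset\cdots$ generate $\I_i$. Let $s^l\in S$ and bounded $h^l$ be adapted to $(\I_i^l)_{i\in N}$, with $s^l\to s$ and $h^l\to h$ in $\LL^2$. Then the corresponding equilibria $f^l$ converge to $f=\Phi(h)$ in $\LL^q$ for every $q<\infty$.
\end{lemma}

\begin{proof}
The profile $\bar f^l_i:=\E[f_i\mid\I_i^l]$ takes values in $\A$ and converges to $f$ in $\LL^2$. By strong monotonicity, \eqref{eq:VI} for $f$, and uniform continuity of $G$,
\begin{align*}
\sigma\|f^l-f\|_2^2&\le\langle G(f^l,s)-G(f,s),f^l-f\rangle\le\langle G(f^l,s)-h,f^l-f\rangle\\
&=\langle G(f^l,s^l)-h^l,f^l-\bar f^l\rangle+o(1).
\end{align*}
The last inner product is nonpositive by \eqref{eq:VI} for $f^l$. Since $\A$ is bounded, convergence in $\LL^2$ implies convergence in $\LL^q$.
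\end{proof}

\begin{lemma}\label{lem:labels}
Let Assumption~\ref{ass:mon} hold and $q<\infty$. The suprema in \eqref{eq:moduli} are unchanged if the players may also observe labels. They are also unchanged if only finitely supported priors on $\Theta$ are allowed, even if a given finite subset of each $\Theta_i$ must be avoided.
\end{lemma}

\begin{proof}
Let $(\eta,\hat\eta)$ be a pair of priors with labels. Choose refining finite partitions of the space of types and labels of player $i$ that generate its Borel sets, such that $\theta_i$ varies by at most $1/l$ on each cell of the $l$th partition. Assign to the cells distinct points of $\Theta_i$ outside the given finite set, each within $2/l$ of the values of $\theta_i$ on its cell. This is possible because $\Theta_i$ has no isolated points.

The images of $\eta$ and $\hat\eta$ are finitely supported priors on $\Theta$. They have equal marginals if $\eta$ and $\hat\eta$ do, and the new type of a player reveals exactly its cell. By Lemma~\ref{lem:approx}, the equilibria for the images of $\eta$ and $\mu$ converge to $f_\eta$ in $\LL^q(\eta)$ and to $f_\mu$ in $\LL^q(\mu)$, respectively. Since $\eta\le2\mu$, the errors converge to $\|f_\mu-f_\eta\|_{\LL^q(\eta)}$.
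\end{proof}

\subsection{Test functions at a critical exponent}

At a critical exponent, \eqref{eq:accr} holds only as a weak inequality. A slowly varying bounded factor restores strict positivity.

\begin{lemma}\label{lem:endpoint}
Let Assumption~\ref{ass:LQ}(a) hold with $\rho(M)>1$, and let $p\in\{p_-,p_+\}$. There are continuous functions $\chi_i:\R\to\R$ such that $\chi_i(t)$ has the sign of $t$, $|\chi_i(t)|\le C|t|^{p-1}$, and
\[
\sum_{i\in N}\chi_i(x_i)(Ax)_i\ge\one_{\{1\le|x|\le2\}}\quad\text{for all }x\in\R^n .
\]
\end{lemma}

\begin{proof}
Normalize the weights in \eqref{eq:accr} and pass to a limit along admissible exponents tending to $p$. We obtain $d\ge0$, $d\ne0$, such that
\[
\sum_iT_i(x)\ge0\ \text{ for all }x,\qquad T_i(x):=d_ix_i\pw{p-1}(Ax)_i .
\]
If some weight were zero, irreducibility would give $i,j$ with $d_i>0=d_j$ and $A_{ij}\ne0$. Taking $x_i=1$, a suitable $x_j$, and the other coordinates zero would make the sum negative. So $d\in\R^n_{++}$.

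Choose $\gamma_i>0$ with $d_i\gamma_i^{2-p}=w_i$, and define $\|x\|_{(k)}^k:=\sum_id_i\gamma_i^{-p}|\gamma_ix_i|^k$. These are the $\LL^k$-norms of $(\gamma_ix_i)_i$ for one fixed measure on $N$. For $t\ge0$, the matrix $e^{-tA}$ has norm at most $1$ when $k=p$, and at most $e^{-ct}$ when $k=2$. A real matrix has the same $\LL^k\to\LL^k$ norm over the real and the complex numbers. So the Riesz--Thorin theorem bounds its norm by $e^{-c|\tau|t}$ when $k=p+\tau$ and $\tau$ lies between $0$ and $2-p$. Differentiating at $t=0$ gives
\begin{equation}\label{eq:RT}
\sum_iT_i(x)\,(\gamma_i|x_i|)^\tau\ge c\,|\tau|\,|x|^{p+\tau},
\end{equation}
with $c$ independent of $\tau$. Here and below, terms with $x_i=0$ are omitted.

Let $\beta\neq0$ have the sign of $2-p$, with $|\beta|\le\min\{|2-p|,(p-1)/6\}$, and let $\ell(y)=\tanh(\beta y)$. Then $|\ell'|\le|\beta|$ and $|\ell''|\le2|\beta||\ell'|$. For $x\ne0$ put
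\[
y_i=\log(\gamma_i|x_i|),\qquad\bar y=\max_iy_i,\qquad t_i=\bar y-y_i,\qquad\tau=\ell'(\bar y).
\]
On $[y_i,\bar y]$ we have $|\ell'|\le|\tau|e^{2|\beta|t_i}$. Taylor's formula thus gives $|\ell(y_i)-\ell(\bar y)+\tau t_i|\le|\beta\tau|\,t_i^2e^{2|\beta|t_i}$, and hence
\[
\big|e^{\ell(y_i)-\ell(\bar y)}-e^{-\tau t_i}\big|\le|\beta\tau|\,t_i^2e^{3|\beta|t_i}.
\]
Since $e^{\bar y}\asymp|x|$, we have $|T_i(x)|\le Ce^{-(p-1)t_i}|x|^p$, and \eqref{eq:RT} gives $\sum_iT_i(x)e^{-\tau t_i}\ge c|\tau||x|^p$. Therefore
\[
\sum_iT_i(x)\,e^{\ell(y_i)-\ell(\bar y)}\ge(c-C|\beta|)\,|\tau|\,|x|^p,
\]
with $c$ and $C$ independent of $\beta$. Fix $\beta$ so small that $c-C|\beta|>0$. We have $|\ell|\le1$, and $|\tau|$ is bounded away from zero on $\{1\le|x|\le2\}$. So a large multiple of
\[
\chi_i(t)=d_i\,t\pw{p-1}\exp\big(\ell(\log(\gamma_i|t|))\big),\qquad\chi_i(0)=0,
\]
has the required properties.
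\end{proof}

\end{document}
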